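# Minimax-Optimal Reinforcement Learning via Counterfactual Replay with Unknown Mechanism and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual data augmentation fits a causal mechanism to logged episodes, recovers the noise behind each transition, and replays that noise under other actions. We determine how many episodes this approach needs when both the mechanism and the noise law are unknown. Let the mechanism belong to an arbitrary finite class $\mathcal F$ of maps that are invertible in the noise, let the data have concentrability $C$, and let the total reward be at most one. We prove that $\tilde\Theta(C\log|\mathcal F|/\varepsilon^2)$ episodes are necessary and sufficient to learn an $\varepsilon$-optimal policy. The state space, the noise space and the noise law are arbitrary, and the horizon enters only through logarithms. The lower bound already holds when the noise is known to be Gaussian. Complete ignorance of the noise law therefore costs essentially nothing, even though it makes the transition kernel impossible to estimate. If the noise cannot be recovered, no finite sample size suffices.

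## 1 Introduction

In healthcare, a treatment policy often has to be learned from a small, fixed set of records. Lu et al. [1] proposed to do this with a structural causal model (SCM). They fit a mechanism together with an encoder that recovers the noise, and they train a policy on counterfactual transitions. They proved that monotonicity in the noise identifies these counterfactuals, and that $Q$-learning converges when the dynamics are given. They did not bound the amount of data needed.

Existing theory covers two special cases. Model-based bounds depend on the complexity of a class of transition kernels, so they require a restricted family of noise laws [2, 3]. Bounds for exogenous-input models assume that the mechanism is known [4]. When neither is known, the usual route of estimating the kernel and then planning is closed, because an arbitrary law on an infinite space cannot be estimated in total variation at any uniform rate.

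We avoid estimating the kernel by using three properties of counterfactual replay.

1. Replaying noise *without replacement* makes Bellman backups unbiased. With an annealed regularizer, this lets one sample serve all time steps.
2. Replay on subsamples of different sizes gives a *certificate* of a policy's value. For the true mechanism, its Bellman residual is small relative to its own fluctuations.
3. Certificates can be checked on real transitions by letting the candidate mechanisms bet against them.

**Contributions.** 1) From $n$ episodes of length $H$, we learn a policy whose loss is, with probability $1-\delta$,
$$
O\left(\sqrt{\frac{C\big(\log|\mathcal F|+\log^5(2nH/\delta)\big)}{n}}\right)
$$
for every noise law (Theorem 2). No smoothness, additivity, value-function class or counterfactual identifiability is assumed. 2) This rate is minimax optimal up to the additive logarithmic term, and it fails without invertibility (Theorem 3). 3) As an ingredient, we show that for a known mechanism the required number of episodes is only logarithmic in the coverability coefficient (Theorem 1). The results concern sample size; the algorithm is not computationally efficient.

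## 2 Preliminaries

All spaces are standard Borel and all maps are measurable. The letter $c$ denotes a positive universal constant that may change from line to line.

### 2.1 Structural Causal Models

There is a state space $\mathcal S$, a noise space $\mathcal U$, and a finite set of $A\ge2$ actions. An episode starts from a state $S_1$ of unknown law and follows
$$
S_{h+1}=f^*_h(Y_h,U_h),\qquad Y_h=(S_h,A_h),\qquad h=1,\dots,H. \tag{1}
$$
Each $U_h$ has the same unknown law $P$ and is independent of everything up to and including $A_h$. The reward $r_h(Y_h,S_{h+1})\in[0,1]$ is a known function of the transition.

A *policy* is a randomized Markov policy $\pi_h(a\mid s)$. We write $J(\pi)$ for its expected total reward and $d_h^\pi$ for the law of $Y_h$. The optimal value is $J^*=\sup_\pi J(\pi)$; history-dependent rules do no better.

**(A1) Mechanism class.** $f^*$ belongs to a known finite class $\mathcal F$. For each $f\in\mathcal F$, the rewards along any path generated by $f$, from any step and state, sum to at most one.

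The reward condition can always be met by dividing the rewards by $H$.

### 2.2 Counterfactual Replay and Offline Data

**(A2) Abduction.** Each $f\in\mathcal F$ has a known encoder $e^f$, with values in $\mathcal U$, such that $e^f_h(y,f_h(y,u))=u$.

The strictly monotone scalar mechanisms of [1] satisfy (A2), as do conditional normalizing flows in any dimension. Applying $e^f$ to a recorded transition gives a value $z$, and $f_h(y,z)$ is its counterfactual replay at $(h,y)$. For $f=f^*$, the values recovered from $n$ episodes are $nH$ independent draws from $P$. We assume nothing about the values recovered by a wrong mechanism.

The data are independent episodes from an unknown behavior rule, which may depend on the history. Let $\mu_h$ be the law of $Y_h$ under this rule.

**(A3) Coverage.** $d_h^\pi\le C\mu_h$ for all $\pi$ and $h$.

This is the standard concentrability condition [5]. We also call the system *$\kappa$-coverable* [6] if there are probability measures $\nu_h$ with $d_h^\pi\le\kappa\nu_h$ for all $\pi$ and $h$. One can always take $\kappa=\min(|\mathcal S|A,A^H)$, and under (A3) one can take $\kappa=C$. Considering the $A$ possible first actions shows that $\kappa\ge A$.

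## 3 Counterfactual RL with an Unknown SCM

Each mechanism proposes policies, certifies their values, and bets against the certificates. We describe these steps in turn.

### 3.1 Planning

Fix a mechanism $f$, a temperature $\tau>0$, and a reference policy $\pi^0$ that gives every action positive probability. For a multiset $Z$ of at least $H-h+1$ noise values, define recursively, with $\hat V_{H+1}=0$,
$$
\begin{aligned}
\hat Q_h(y;Z)&=\frac1{|Z|}\sum_{z\in Z}\Big[r_h\big(y,f_h(y,z)\big)+\hat V_{h+1}\big(f_h(y,z);Z-z\big)\Big],\\
\hat V_h(s;Z)&=\tau\log\sum_a\pi^0_h(a\mid s)\,e^{\hat Q_h(s,a;Z)/\tau},\\
\hat\pi_h(a\mid s;Z)&=\pi^0_h(a\mid s)\,e^{(\hat Q_h(s,a;Z)-\hat V_h(s;Z))/\tau}.
\end{aligned} \tag{2}
$$
Here $Z-z$ removes one copy of $z$. One *round* on values $z_1,\dots,z_m$ returns the Markov policy
$$
\pi^1_h(a\mid s)=\hat\pi_h(a\mid s;\{z_h,\dots,z_m\}).
$$

Given $nH$ noise values, the *annealed planner* starts from the uniform policy and performs $T=\lceil\log_2(n^3H)\rceil$ rounds. Round $t$ uses the previous output as its reference, the temperature $\tau_t=2^{t-1}/(n^2H)$, and $m=H+Kb$ fresh values. Here $K=1+\lceil\log_2(H+1)\rceil$, and $b$ is the largest integer with $Tm\le nH$. If $n$ is too small to allow $T,b\ge1$, the planner returns the uniform policy.

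**Theorem 1.** *Suppose (A1) holds and the system is $\kappa$-coverable. Run with $f^*$ on $nH$ independent draws from $P$, the annealed planner returns a policy $\pi$ with*
$$
\mathbb E\,[J^*-J(\pi)]\le c\log^2(2nH)\sqrt{\frac{\log\kappa}{n}}.
$$

**Remark 1 (the role of annealing).** We do not show that a single round returns a good policy. We show that its output is within relative entropy $O(1/\tau)$ of a good policy. Each doubling of $\tau$ halves this distance at a small cost in value, and after logarithmically many rounds the distance is negligible.

### 3.2 Certifying a Value

Fix a mechanism $f$, a policy $\pi$, and noise values $z_1,\dots,z_N$ with $N=nH$. Let $G_h(y;u_h,\dots,u_H)\in[0,1]$ be the remaining reward when $f$ is run from $Y_h=y$ with the given noises, averaged over the later actions of $\pi$.

For an index set $W\subseteq\{1,\dots,N\}$ with $|W|\ge H$, let $Q_h(y;W)$ be the average of $G_h(y;z_{i_h},\dots,z_{i_H})$ over all ordered tuples of distinct indices in $W$. Put
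$$
V_h(s;W)=\sum_a\pi_h(a\mid s)Q_h(s,a;W),\qquad V_{H+1}=0,
$$
$$
\xi_h(y,s';W)=\tfrac12\big[r_h(y,s')+V_{h+1}(s';W)-Q_h(y;W)\big]\in[-1,1].
$$

Let $K'=\lceil2\log_2N\rceil$ and $b'=\lfloor(N-H)/K'\rfloor$. Give $W$ the following law: draw a level $j\in\{0,\dots,K'\}$ with probability $p_j\propto2^j$, and then draw a uniform set of size $H+jb'$. We regard functions of $W$ as vectors in the $L^2$ space of this law. In particular $\|\xi_h(y,s')\|\le1$.

The pair $(Q,V)$ is the *certificate*. The value it claims at an initial state $s$ is $\bar V(s)=\mathbb E_WV_1(s;W)$.

### 3.3 Testing by Betting

A *bet* at $(h,y)$ is a vector $\lambda$ with $\|\lambda\|\le1$. On a transition $(y,s')$ it scores
$$
X=\langle\lambda,\xi_h(y,s')\rangle-\|\lambda\|^2\,\|\xi_h(y,s')\|^2. \tag{3}
$$
A challenger $g\in\mathcal F$ chooses its bet by replaying $N$ further noise values $z'_i$. Let $\hat\rho$ and $\hat\sigma^2$ be the averages of $\xi_h(y,g_h(y,z_i'))$ and of its squared norm. The challenger bets
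$$
\lambda=\hat\rho\,/\max(2\hat\sigma^2,\|\hat\rho\|),\qquad 0/0=0, \tag{4}
$$
which maximizes its simulated mean score.

Algorithm 1 uses the parameters
$$
k=\lceil\log_2(4/\delta)\rceil,\quad M=k|\mathcal F|,\quad L=\log\frac{18MN}\delta,\quad L_0=2\log\frac{6kN}\delta,\quad B=\frac{4L_0N}{b'}+2 .
$$

> **Algorithm 1: Policy Learning via Certified Counterfactual Replay**
>
> 1. **Input:** $4n$ episodes, split into four parts of size $n$.
> 2. **Plan.** Split Part 1 into $k$ blocks of $\lfloor n/k\rfloor$ episodes. For each $f\in\mathcal F$ and each block, recover the noise with $e^f$ and run the annealed planner. This gives $M$ candidates $(f,\pi)$.
> 3. **Certify.** Build the certificate of each candidate $(f,\pi)$ from the noise that $e^f$ recovers from Part 2.
> 4. **Bet.** For each candidate and each $g\in\mathcal F$, define the bets (4) from the noise that $e^g$ recovers from Part 3.
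> 5. **Test.** Discard a candidate if some challenger's total score on the $N$ transitions of Part 4 exceeds $2B+8L$.
> 6. **Output:** the surviving policy with the largest average of $\bar V(S_1)$ over Part 4, or any policy if none survives.

## 4 Sample Complexity

The following is the main result.

**Theorem 2.** *Suppose (A1)–(A3) hold. Let $\delta\in(0,1/2)$ and $\ell=\log(2nH/\delta)$. For every noise law $P$, with probability at least $1-\delta$, the output $\pi$ of Algorithm 1 satisfies*
$$
J^*-J(\pi)\le c\sqrt{\frac{C\,(\log|\mathcal F|+\ell^2)+\ell^5\log C}{n}} .
$$

The algorithm does not need to know $C$ or the behavior rule. When $n$ is too small for its block sizes to be positive, the bound exceeds one and any output will do.

**Theorem 3.** *Let $H\ge2$.*

*(a) For all $C\ge4$, $F\ge2$ and $n\ge1$, there are a behavior rule and a class of at most $F$ scalar mechanisms with additive standard Gaussian noise, satisfying (A1)–(A3), with the following property. Every algorithm that uses $n$ episodes has, for some member of the class,*
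$$
\mathbb E[J^*-J(\pi)]\ge c\min\Big\{1,\sqrt{C\log F/n}\Big\}.
$$

*(b) If (A2) is dropped, there is a single known mechanism with the following property. For every $n$, every algorithm has expected loss at least $1/12$ under some noise law for which (A1) and (A3) hold with $C=4$.*

**Remark 2 (unknown vs. known noise).** Taking $\delta=1/(3n)$ converts Theorem 2 into a bound in expectation. The minimax sample size is therefore $\tilde\Theta(C\log|\mathcal F|/\varepsilon^2)$, whether the noise law is known or arbitrary. Once $\log|\mathcal F|\ge\ell^5$, the upper and lower bounds agree up to a universal constant. For invertible networks stored with finite precision, $\log|\mathcal F|$ is at most the number of stored bits.

**Remark 3 (abduction vs. identifiability).** With multivariate noise, counterfactuals are generally not identifiable [7]. Theorem 2 does not need them to be, since a wrong mechanism is allowed to win if its claimed value is correct. What cannot be dropped is the abduction step, by Theorem 3(b). This gives a precise form to the advantage over ordinary simulation that Lu et al. argue for informally.

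## 5 Related Work

Replaying fixed noise for policy search goes back to Ng and Jordan [8] and, in causal language, to Buesing et al. [9]. Lu et al. [1] learn the mechanism, and their generator–encoder pairs motivate (A2). Later identifiability results, such as [10], concern the population limit.

The closest finite-sample results restrict one of our two unknowns. Uehara and Sun [2] and Wang et al. [3] pay for the complexity of a class of kernels, which is infinite here even when $|\mathcal F|=1$. They require only single-policy coverage, which is weaker than (A3). Kim et al. [11] analyze counterfactual world models by maximum likelihood over a finite class of distributions. Ren et al. [12] give nearly horizon-free offline bounds for tabular problems.

For a known mechanism, Wan et al. [4] obtain rates governed by the effective dimension of a finite noise alphabet; see also [13, 14]. Dann et al. [15] allow dependent side observations, with a lower-order term that is linear in the number of successor states. We know of no earlier published minimax result for a general mechanism class with an unrestricted noise law.

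Our proofs adapt several existing ideas. Regularized Bellman equations are standard [16], and the annealing follows the iterative localization of Feldman, Koren and Talwar [17]. Bounding selection bias by mutual information is due to Russo and Zou [18]. Matching marginals by a Markov policy is due to Derman and Strauch [19], and the summation of variances follows [20]. Testing models through their value functions appears in [21], and testing by betting in [22]. Lemma 6 is a controlled version of the last-exit description of equilibrium measures [23].

## 6 Conclusion

With invertible mechanisms, the minimax cost of offline policy learning is set by the mechanism class and the coverage. The noise law, the dimension of the state and the horizon contribute at most logarithmic terms. Our algorithm enumerates mechanisms and subsets of the data, and we leave open whether the rate can be attained efficiently. We also do not treat single-policy coverage or the latent patient heterogeneity considered in [1].

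## Appendix A. Proof of Theorem 1

Fix one round, with $f=f^*$, reference $\pi^0$ and temperature $\tau$. Define $Q^\circ,V^\circ,\pi^\circ$ by (2), with the average over $Z$ replaced by an expectation under $P$. By (A1) and backward induction, all value functions in both recursions lie in $[0,1]$. So does $r_h+V^\circ_{h+1}$ along every transition generated by $f^*$.

Let $\mathrm{KL}(\pi\|\pi')=\sum_h\mathbb E_{d_h^\pi}\log(\pi_h/\pi'_h)$, the relative entropy between the laws of an episode. The Gibbs variational principle and backward induction give
$$
\Phi_\tau(\pi^0):=\mathbb E V_1^\circ(S_1)=\max_\pi\big\{J(\pi)-\tau\,\mathrm{KL}(\pi\|\pi^0)\big\}, \tag{5}
$$
with the maximum attained at $\pi^\circ$.

Let $U_1,\dots,U_m$ be the independent noise values of the round, and put $Z_h=\{U_h,\dots,U_m\}$. With $S_1$ independent of these values, define
$$
\omega=\mathbb E\hat V_1(S_1;Z_1)-\mathbb EV_1^\circ(S_1).
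$$

**Lemma 1.** *The output of the round satisfies $\tau\,\mathbb E\,\mathrm{KL}(\pi^\circ\|\pi^1)=\omega$. In particular, $\omega\ge0$.*

*Proof.* Put $q_h=\mathbb E\hat Q_h(\cdot;Z_h)$ and $v_h=\mathbb E\hat V_h(\cdot;Z_h)$. Each element of $Z_h$ is independent of the remaining elements, which are distributed as $Z_{h+1}$. Hence $q_h(y)=\mathbb E[r_h+v_{h+1}(S_{h+1})\mid Y_h=y]$ under the true dynamics. Telescoping gives
$$
\sum_h\mathbb E_{d_h^{\pi^\circ}}(q_h-v_h)=J(\pi^\circ)-\mathbb Ev_1(S_1).
$$
The same identity holds with $Q^\circ,V^\circ$ in place of $q,v$. By (2),
$$
\tau\log(\pi_h^\circ/\pi^1_h)=(Q^\circ_h-V^\circ_h)-\big(\hat Q_h(\cdot;Z_h)-\hat V_h(\cdot;Z_h)\big).
$$
Since $\pi^\circ$ does not depend on the sample, subtracting the two identities proves the claim. ∎

To bound $\omega$, consider the *replay process*
$$
A_h\sim\hat\pi_h(\cdot\mid S_h;Z_h),\qquad S_{h+1}=f_h^*(Y_h,U_h).
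$$
Its actions depend on the future noise values but not on their order. The law of $(Y_h,U_h,\dots,U_m)$ is therefore invariant under permutations of $U_h,\dots,U_m$. Below, $I$ denotes mutual information.

**Lemma 2.** *If $b\ge2H$, the replay process satisfies $I(Y_h;U_h)\le3(\log\kappa)/b$ for all $h$.*

*Proof.* For $0\le j\le K$, let $W_j$ be the last $jb$ noise values. Since $m=H+Kb$, these do not include $U_1,\dots,U_H$. Define
$$
\Lambda_j=\max_h\ \mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_h\mid W_j)\,\|\,\nu_h\big),
$$
so that $I(Y_h;W_j)\le\Lambda_j$. We prove three inequalities.

First, let $j<K$. The $b$ variables in $W_{j+1}\setminus W_j$ are independent given $W_j$, and each can be exchanged with $U_h$. Mutual information is superadditive over independent variables, so
$$
b\,I(Y_h;U_h\mid W_j)\le I(Y_h;W_{j+1}\mid W_j)\le\Lambda_{j+1}. \tag{6}
$$

Second, condition on $W_j=w$. Let $\pi_h^w(\cdot\mid s)$ be the conditional law of $A_h$ given $S_h=s$, and let $P_h^w(\cdot\mid y)$ be that of $U_h$ given $Y_h=y$. By induction on $h$, the Markov chain that uses $\pi^w$ and draws its noise from $P_h^w$ has the same law of each $Y_h$ as the conditioned replay process. Replacing $P_h^w$ by $P$ gives the true system under $\pi^w$. The chain rule and data processing yield
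$$
\mathrm{KL}\big(\mathrm{law}(Y_h\mid w)\,\|\,d_h^{\pi^w}\big)\le\sum_{t<h}\mathbb E\big[\mathrm{KL}(P_t^w(\cdot\mid Y_t)\,\|\,P)\mid w\big].
$$
Now $d_h^{\pi^w}\le\kappa\nu_h$, and $U_t$ has law $P$ given $W_j$. Averaging over $w$ and using (6), we obtain, for $j<K$,
$$
\Lambda_j\le\log\kappa+\sum_{t\le H}I(Y_t;U_t\mid W_j)\le\log\kappa+\tfrac12\Lambda_{j+1}. \tag{7}
$$

Third, given $S_1$ and all the noise, every action sequence has probability at most $A^H$ times its probability under the uniform policy. Also, $(S_1,U_1,\dots,U_H)$ is independent of $W_K$. Hence $\mathrm{law}(Y_h\mid W_K)\le A^H\kappa\nu_h$. Since $A\le\kappa$, this gives $\Lambda_K\le(H+1)\log\kappa$.

Iterating (7) yields $\Lambda_1\le2\log\kappa+2^{1-K}(H+1)\log\kappa\le3\log\kappa$. Apply (6) with $j=0$. ∎

**Lemma 3.** $\omega\le14\sqrt{H(\log\kappa)/b}$.

*Proof.* Since $\omega\le1$ and $\kappa\ge2$, we may assume $b\ge2H$. In the replay process put
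$$
\begin{aligned}
\alpha_h&=\tau\,\mathrm{KL}\big(\hat\pi_h(\cdot\mid S_h;Z_h)\,\|\,\pi_h^0(\cdot\mid S_h)\big),&
\bar Q_h&=\mathbb E[Q_h^\circ(Y_h)\mid S_h,Z_h],\\
g_h&=V_h^\circ(S_h)+\alpha_h-\bar Q_h,&
\zeta_h&=r_h+V_{h+1}^\circ(S_{h+1})-Q_h^\circ(Y_h).
\end{aligned}
$$
The Gibbs principle gives $g_h\ge0$. By permutation invariance,
$$
\mathbb E\hat Q_h(Y_h;Z_h)=\mathbb E[r_h+\hat V_{h+1}(S_{h+1};Z_{h+1})].
$$
Together with (2), this gives $\mathbb E\hat V_1(S_1;Z_1)=\sum_h\mathbb E(r_h-\alpha_h)$, and so
$$
\omega=\sum_h\mathbb E\zeta_h-\sum_h\mathbb Eg_h .
$$
Set $e=\sum_h\mathbb E\,|\mathbb E[\zeta_h\mid Y_h]|$ and $v=\sum_h\mathbb E\zeta_h^2$. As $\omega\ge0$, both $\omega$ and $\sum_h\mathbb Eg_h$ are at most $e$.

We next bound $v$. We have
$$
(Q_h^\circ+\zeta_h)^2=(r_h+V_{h+1}^\circ)^2\le(V^\circ_{h+1})^2+2r_h,\qquad (V_h^\circ)^2\le\bar Q_h^2+2g_h .
$$
Expanding the first square and using $\mathbb E\bar Q_h^2\le\mathbb E(Q_h^\circ)^2$ gives
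$$
\mathbb E\zeta_h^2\le\mathbb E\Big[(V_{h+1}^\circ)^2-(V_h^\circ)^2+2r_h+2g_h+2|\mathbb E[\zeta_h\mid Y_h]|\Big].
$$
Summing over $h$, we get $v\le2+4e$.

Suppose $|\zeta|\le1$ and $\mathbb E_P\zeta=0$. Then, for any law $P'$,
$$
|\mathbb E_{P'}\zeta|\le2\sqrt{\mathrm{KL}(P'\|P)\,\mathbb E_{P'}\zeta^2}+\mathrm{KL}(P'\|P).
$$
Indeed, write the difference of densities as $2\sqrt{p'}(\sqrt{p'}-\sqrt p)-(\sqrt{p'}-\sqrt p)^2$, apply Cauchy–Schwarz, and use $\int(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(P'\|P)$.

Apply this with $P'=\mathrm{law}(U_h\mid Y_h)$, and put $D=\sum_hI(Y_h;U_h)$. Then
$$
e\le2\sqrt{D(2+4e)}+D\le2\sqrt{2D}+e/2+9D .
$$
Thus $\omega\le\min(1,4\sqrt{2D}+18D)\le8\sqrt D$. Lemma 2 gives $D\le3H(\log\kappa)/b$. ∎

*Proof of Theorem 1.* We may assume that $n\ge\log\kappa$ and that $n$ exceeds a large constant times $\log^2(2nH)$, since otherwise the bound is trivial. Then $T,K\le c\log(2nH)$ and $b\ge nH/(c\log^2(2nH))$.

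Let $\pi^{(t)}$ be the output of round $t$, and condition on the earlier rounds. For the policy $\pi^\circ$ of round $t$, (5) gives
$$
\Phi_{2\tau_t}(\pi^{(t)})\ge J(\pi^\circ)-2\tau_t\,\mathrm{KL}(\pi^\circ\|\pi^{(t)}),\qquad J(\pi^\circ)\ge\Phi_{\tau_t}(\pi^{(t-1)}).
$$
By Lemmas 1 and 3,
$$
\mathbb E\,\Phi_{\tau_{t+1}}(\pi^{(t)})\ge\mathbb E\,\Phi_{\tau_t}(\pi^{(t-1)})-28\sqrt{H(\log\kappa)/b}.
$$
At the start, $\Phi_{\tau_1}(\pi^{(0)})\ge J^*-\tau_1H\log A\ge J^*-1/n$. At the end, $\tau_{T+1}\ge n$, and Pinsker's inequality gives
$$
\Phi_\tau(\pi)\le J(\pi)+\sup_{x\ge0}\big(\sqrt{x/2}-\tau x\big)=J(\pi)+\frac1{8\tau}.
$$
The expected loss is therefore at most $2/n+28T\sqrt{H(\log\kappa)/b}$, which proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We use Bernstein's inequality in Hilbert space [24]. If $N$ i.i.d. vectors have norm at most one and mean squared norm at most $\sigma^2$, then, with probability at least $1-2e^{-L}$, their average is within $c(\sigma\sqrt{L/N}+L/N)$ of its expectation.

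Fix a certificate and a pair $(h,y)$. Let $S'$ be the successor of $y$ under the true dynamics, and define
$$
\rho=\mathbb E\,\xi_h(y,S'),\qquad\sigma^2=\mathbb E\|\xi_h(y,S')\|^2,\qquad\Gamma(\lambda)=\langle\lambda,\rho\rangle-\|\lambda\|^2\sigma^2.
$$
Thus $\Gamma(\lambda)$ is the true mean score of the bet $\lambda$. The *defect* of the certificate is
$$
\Delta=\Delta_h(y)=\max_{\|\lambda\|\le1}\Gamma(\lambda).
$$
Since $\|\rho\|\le\sigma$, we have $0\le\Delta\le1/4$. If $0<\|\rho\|\le2\sigma^2$, then $\Delta=\|\rho\|^2/(4\sigma^2)$. If $\|\rho\|>2\sigma^2$, then $\Delta=\|\rho\|-\sigma^2\ge\|\rho\|/2$. In all cases,
$$
\|\rho\|\le2\sigma\sqrt\Delta+2\Delta. \tag{8}
$$
Let $\lambda^*$ be a maximizer. Strong concavity gives, on the unit ball,
$$
\sigma^2\|\lambda-\lambda^*\|^2\le\Delta-\Gamma(\lambda). \tag{9}
$$

### B.1 True certificates have small defect

**Lemma 4.** *Let the certificate be built from $f^*$, a fixed policy, and independent draws from $P$. For each fixed $(h,y)$ there is a random $\beta\ge0$ with $\mathbb E\beta\le2e^{-L_0}$ such that*
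$$
\Delta_h(y)\le4L_0/b'+1/N+\sqrt\beta .
$$

*Proof.* Put
$$
\varphi(u;W)=\tfrac12\big[r_h(y,f_h^*(y,u))+V_{h+1}(f_h^*(y,u);W)\big]\in[0,1].
$$
Take $W$ at level $j\ge1$, and split it uniformly into $W'$ and $W''$ with $|W''|=b'$. A uniform ordered tuple from $W'$ is, after averaging over the split, a uniform ordered tuple from $W$. The same holds for a tuple whose first index is drawn from $W''$ and whose other indices are drawn from $W'$. Therefore
$$
\varphi(\cdot;W)=\mathbb E_{\rm split}\,\varphi(\cdot;W'),\qquad
\tfrac12Q_h(y;W)=\mathbb E_{\rm split}\,\frac1{b'}\sum_{i\in W''}\varphi(z_i;W').
$$
It follows that $\rho(W)=\mathbb E_{\rm split}\,\chi(W',W'')$, where
$$
\chi(W',W'')=\int\varphi(u;W')\,P(du)-\frac1{b'}\sum_{i\in W''}\varphi(z_i;W').
$$

Let $\sigma^2(W')=\mathbb E_{S'}\,\xi_h(y,S';W')^2$. This bounds the variance of $\varphi(\cdot;W')$ under $P$. For fixed $W',W''$, the values indexed by $W''$ are independent of the function $\varphi(\cdot;W')$. By the scalar Bernstein inequality,
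$$
\chi(W',W'')^2\le4L_0\,\sigma^2(W')/b'+2(L_0/b')^2
$$
except with probability $2e^{-L_0}$. Let $\beta$ be the total weight, under the law of $W$ and its split, of the pairs for which this inequality fails. Then $\mathbb E\beta\le2e^{-L_0}$.

We always have $|\chi|\le1$. The set $W'$ is uniform at level $j-1$, and $p_j=2p_{j-1}$. Level zero has weight at most $2^{-K'}\le N^{-2}$. Jensen's inequality now gives
$$
\|\rho\|^2\le8L_0\sigma^2/b'+2(L_0/b')^2+N^{-2}+\beta .
$$
For any bet, write $x=\|\lambda\|\sigma$. Then
$$
\Gamma(\lambda)\le x\sqrt{8L_0/b'}-x^2+\sqrt2L_0/b'+1/N+\sqrt\beta .
$$
The first two terms sum to at most $2L_0/b'$. ∎

### B.2 Small defect implies a correct claim

The next two lemmas apply to every certificate, including those built from wrong mechanisms. Define, under the true dynamics,
$$
q(\pi)=\mathbb E^\pi\min\Big\{1,\sum_h\Delta_h(Y_h)\Big\}.
$$

**Lemma 5.** *A certificate for $\pi$ satisfies $|J(\pi)-\mathbb E\bar V(S_1)|\le26\sqrt{q(\pi)}$.*

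*Proof.* Run $\pi$ and write $q=q(\pi)$. Let $I_h$ be the indicator of $\sum_{t<h}\Delta_t(Y_t)\le1/2$. Let $h_*$ be the first $h\le H$ with $I_h=0$, or $H+1$ if there is none. Then $\mathbb P(h_*\le H)\le2q$. Since $\Delta\le1/4$, also $\mathbb E\sum_hI_h\Delta_h\le q$.

Write $\rho_h,\sigma_h$ for $\rho,\sigma$ at $(h,Y_h)$, and put
$$
e=\sum_h\mathbb E\,I_h\|\rho_h\|,\qquad v=\sum_h\mathbb E\,I_h\sigma_h^2 .
$$
Fix $W$. The indicator $I_h$ is determined before $A_h$ is drawn, so $\mathbb EI_hQ_h=\mathbb EI_hV_h$ and $\mathbb EI_hQ_h^2\ge\mathbb EI_hV_h^2$. Telescoping gives
$$
2\sum_h\mathbb E\,I_h\rho_h(W)=\mathbb E\Big[\sum_{h<h_*}r_h+V_{h_*}(S_{h_*};W)-V_1(S_1;W)\Big].
$$
The first two terms in the bracket equal the total reward if $h_*=H+1$, and otherwise differ from it by at most one. Averaging over $W$,
$$
|J(\pi)-\mathbb E\bar V(S_1)|\le2e+2q .
$$

Next, $(Q_h+2\xi_h)^2=(r_h+V_{h+1})^2\le V_{h+1}^2+3r_h$. Hence, for each $W$,
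$$
4\,\mathbb E\,I_h\xi_h^2\le\mathbb E\,I_h\big[V_{h+1}^2-V_h^2+3r_h+4|\rho_h(W)|\big].
$$
Summing over $h$ and averaging over $W$ gives $v\le1+e$. By (8) and Cauchy–Schwarz,
$$
e\le2\sqrt{q(1+e)}+2q\le2\sqrt q+e/2+4q .
$$
Since $q\le1$, we obtain $e\le12\sqrt q$. ∎

Transitions within an episode are dependent. A direct concentration bound for the sum of the defects would therefore lose a factor of $H$. The following lemma avoids this loss.

**Lemma 6.** *Fix a certificate, and let $\Sigma$ be the sum of its defects over $n$ independent behavior episodes. With probability at least $1-e^{-L}$,*
$$
\sup_\pi q(\pi)\le C(4\Sigma+8L)/n .
$$

*Proof.* Set $\psi_{H+1}=0$ and define
$$
\bar\psi_h(y)=\mathbb E[\psi_{h+1}(S_{h+1})\mid Y_h=y],\qquad w_h=\Delta_h(1-\bar\psi_h),\qquad\psi_h(s)=\max_a\,(w_h+\bar\psi_h)(s,a).
$$
Since $w_h+\bar\psi_h=1-(1-\Delta_h)(1-\bar\psi_h)$, backward induction shows that $\psi_h\in[0,1]$ and that, for every $\pi$,
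$$
\mathbb E\psi_1(S_1)\ge\mathbb E^\pi\Big[1-\prod_h(1-\Delta_h(Y_h))\Big]\ge\tfrac12q(\pi).
$$

The same recursion says that $\psi$ is the optimal value function for the rewards $w_h$. Let $R=\sum_hw_h(Y_h)$ in a behavior episode. Applying (A3) to the greedy policy gives $\mathbb E\psi_1(S_1)\le C\,\mathbb ER$. Thus $\sup_\pi q(\pi)\le2C\,\mathbb ER$.

Given the behavior history through $Y_h$, the expectation of $\sum_{t\ge h}w_t$ is at most $w_h+\bar\psi_h\le1$. Therefore
$$
\mathbb ER^2\le2\sum_h\mathbb E\Big[w_h\sum_{t\ge h}w_t\Big]\le2\,\mathbb ER,
$$
and
$$
\mathbb Ee^{-R/2}\le1-\tfrac12\mathbb ER+\tfrac18\mathbb ER^2\le e^{-\mathbb ER/4}.
$$
By Markov's inequality, $n\,\mathbb ER\le2\sum_{i\le n}R_i+4L$ with probability at least $1-e^{-L}$. Finally, $\sum_iR_i\le\Sigma$ because $w_h\le\Delta_h$. ∎

### B.3 The scores measure the defect

For a bet $\lambda$ at $(h,y)$, let $\eta=\Delta-\Gamma(\lambda)\ge0$ be its shortfall.

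**Lemma 7.** *Fix a certificate and $(h,y)$. With probability at least $1-4e^{-L}$ over Part 3, the bet of the challenger $f^*$ has $\eta\le cL/N$.*

*Proof.* This challenger simulates $N$ independent true successors of $y$. Bernstein's inequality, applied to $\xi$ and to $\|\xi\|^2$, shows that with the stated probability
$$
E:=\|\hat\rho-\rho\|+2|\hat\sigma^2-\sigma^2|\le c\big(\sigma\sqrt{L/N}+L/N\big).
$$
The difference between the true and simulated mean scores is $E$-Lipschitz on the unit ball. Since $\lambda$ maximizes the simulated score, $\eta\le E\|\lambda-\lambda^*\|$. By (9) and $\|\lambda-\lambda^*\|\le2$,
$$
\eta\le c\sqrt{\eta L/N}+2cL/N,
$$
which implies the claim. ∎

**Lemma 8.** *Fix a certificate and a betting rule. Let all sums run over the transitions of Part 4. Each of the following holds with probability at least $1-e^{-L}$:*
$$
\sum X\le2\sum\Delta+8L,\qquad\sum X\ge\tfrac12\sum\Delta-\tfrac32\sum\eta-16L .
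$$

*Proof.* Condition on the past and on the current state and action. The score has mean $\Gamma(\lambda)$. Also $|X|\le2\|\lambda\|\|\xi\|\le2$, so its second moment is at most $4\|\lambda\|^2\sigma^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$
8\log\mathbb Ee^{X/8}\le\Gamma(\lambda)+\tfrac12\|\lambda\|^2\sigma^2=2\Gamma(\lambda/2)\le2\Delta .
$$
Applying (9) at $0$ and at $\lambda$ gives $\|\lambda\|^2\sigma^2\le2\Delta+2\eta$. Hence
$$
16\log\mathbb Ee^{-X/16}\le-\Gamma(\lambda)+\tfrac14\|\lambda\|^2\sigma^2\le-\tfrac12\Delta+\tfrac32\eta .
$$
Apply Markov's inequality to the two resulting exponential supermartingales. ∎

### B.4 Completion of the proof

We may assume that $n$ exceeds a large constant times $\ell^5$. Then $k,K',L_0\le c\ell$ and $b'\ge N/(c\ell)$. Consequently,
$$
B\le c\ell^2,\qquad L\le\log|\mathcal F|+c\ell .
$$
Call the $k$ candidates proposed by $f^*$ *true*. We use the independence of the four parts throughout.

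*A true candidate is nearly optimal.* Apply Theorem 1 with $\kappa=C$. By Markov's inequality, each true candidate independently has probability at least $1/2$ of having loss at most
$$
\varepsilon_1=c\sqrt{\ell^5(\log C)/n}.
$$
At least one of them does, except with probability $2^{-k}\le\delta/4$.

*True candidates have small total defect.* Condition on Parts 1 and 4, and apply Lemma 4 at each of the $N$ transitions of Part 4. The expected sum of $\sqrt\beta$ over these transitions and all true candidates is at most $kN\sqrt2e^{-L_0/2}\le\delta/4$. Except with probability $\delta/4$, this sum is at most one. Every true candidate then has $\sum\Delta\le B$.

*The remaining events.* We also require the following:

- the first inequality of Lemma 8, for every true candidate and every challenger;
- the second inequality of Lemma 8, for every candidate and the challenger $f^*$;
- Lemma 7, for every candidate and every transition of Part 4;
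- Lemma 6, for every candidate;
- Hoeffding's bound, for every candidate: the average of $\bar V(S_1)$ over Part 4 is within $\sqrt{L/(2n)}$ of its mean.

Their total failure probability is at most $(M+M+4MN+M+2M)e^{-L}\le\delta/2$.

Suppose all these events hold. Every score against a true candidate is at most $2B+8L$, so all true candidates survive. For any survivor, the score of the challenger $f^*$ is at most $2B+8L$, while $\sum\eta\le cL$. The second inequality of Lemma 8 gives $\sum\Delta\le c(B+L)$. By Lemmas 5 and 6 and Hoeffding's bound, the survivor's empirical claim is within
$$
\varepsilon_2=c\sqrt{C(B+L)/n}
$$
of its true value. The survivor with the largest claim therefore has loss at most $\varepsilon_1+2\varepsilon_2$. ∎

## Appendix C. Proof of Theorem 3

*(a)* We use Assouad's method. Let $d=\lfloor\log_2F\rfloor$ and $\gamma^2=\min\{1,Cd/(8n)\}$. Partition $\mathbb R$ into $d$ intervals of equal standard Gaussian mass, and let $x(s)$ be the index of the interval containing $s$. The actions are $0$ and $1$. For $\theta\in\{-1,1\}^d$, set $S_1=0$ and
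$$
S_3=\gamma\,\theta_{x(S_2)}A_2+U_2,\qquad S_{h+1}=U_h\quad(h\ne2).
$$
The only reward is $r_2=\mathbf 1\{S_3>0\}$. Thus (A1) and (A2) hold.

The behavior rule takes $A_2=1$ with probability $2/C$ and acts uniformly at all other steps. For any policy, the density ratio in (A3) is at most $C/2$ at step 2, at most $C$ at step 3, and at most $2$ elsewhere. So (A3) holds.

On interval $x$, the optimal second action is $1$ exactly when $\theta_x=1$. The wrong action loses $\mathbb P(0<U_2<\gamma)\ge\gamma/3$.

If $\theta$ and $\theta'$ differ in one coordinate, the relative entropy between the laws of the data is
$$
n\cdot\frac1d\cdot\frac2C\cdot\frac{(2\gamma)^2}2\le\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniformly random $\theta$, every algorithm therefore takes the wrong action on each interval with probability at least $1/4$. Its expected loss is at least $\gamma/12$, which proves (a).

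*(b)* Let the noise be a pair $(G,\theta)$, where $G\in\mathbb R$ and $\theta$ is a finite, nonempty sign vector. Define one mechanism by the equations in (a), with $\gamma=1$, with $G$ as the additive noise, and with $\theta$ and its length $d$ read from the noise.

Let $G$ be standard Gaussian and let $\theta$ be constant. These noise laws reproduce the instances in (a) with $C=4$ and any $d$. For $d\ge2n$, the value of $\gamma$ in (a) is one, so the expected loss is at least $1/12$. ∎
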